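# Decision diagrams of asymptotically maximum width under every variable ordering

Claude

*Autonomous unpublished manuscript*

**Abstract** Bergman and Cire bounded the width of an exact binary decision diagram (BDD) and described a widest diagram for a fixed variable ordering. They left open whether reordering can make such a diagram smaller. This paper shows that in the worst case reordering gains asymptotically nothing. For every $n$ there is a subset of $\{0,1\}^n$ whose reduced BDD has, in every layer and under every ordering, a $1-o(1)$ fraction of the largest possible number of nodes. This includes the values $n=2^d+d+O(1)$, where random sets are known to fall short by a constant factor. For all $n$ outside a set of density zero, the maximum is attained exactly in every layer and under every ordering. The proofs combine algebraic constructions with random choices, so the sets are not explicit.

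**Keywords** Decision diagrams · Variable ordering · Lower bounds · Shannon effect

## 1 Introduction

A *binary decision diagram* (BDD) stores the feasible solutions of a binary problem as the paths of a layered graph. The cost of optimizing over it is governed by its *width*, which can change exponentially when the variables are reordered.

Bergman and Cire [1, Theorem 1] bound the width of a reduced BDD on $n$ variables by $2^{\kappa(n)}$, where $\kappa(n)+\log\kappa(n)=n+1$. (Logarithms are to base 2.) They describe a diagram whose layers are as full as possible, and ask whether another ordering represents the same set more compactly [1, Section 3.2]. If this were always so, their bound could be improved for optimally ordered diagrams.

Earlier lower bounds for optimal orderings come from counting and from random functions [6, 10]. For most $n$, a random function has worst-case size up to lower-order terms, which is called the *strong Shannon effect*. Gröpl, Prömel and Srivastav [3] showed that the effect fails precisely when $n=2^d+d+O(1)$. For example, at $n=2^d+d$ a random function reaches only $1-\exp(-1)\approx63\%$ of the largest possible width. To our knowledge, the worst case under optimal ordering has not been determined asymptotically for these $n$, nor exactly for any infinite set of $n$.

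We make two contributions. First, we close the constant-factor gap: for all $n$, a single set fills every layer to within a factor $1-o(1)$ under all orderings. At $n=2^d+d$ this requires an approximate analogue of a de Bruijn sequence. For *each* choice of $d$ free variables, almost every Boolean function of those variables must occur exactly once as a subfunction. Second, for almost all $n$ we find a set from whose diagram no reordering removes a single node, and whose layers are all of maximum width.

Section 2 fixes notation. Section 3 states the results and proves the exact one. Section 4 develops two tools, which Section 5 uses to handle most choices of free variables. Section 6 extends this to all choices, and Section 7 concludes.

## 2 Fundamentals

### 2.1 Layers and patterns

We identify a feasible set with its indicator function $f:\mathbb F_2^n\to\mathbb F_2$. Constraints are unrestricted in [1], so every such function arises from a constraint satisfaction problem.

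For a set $S$ of variables, an *$S$-cube* is a set $x+\mathbb F_2^S$, where the *base* $x$ is zero on $S$. Its *pattern* is the function $v\mapsto f(x+v)$ on $\mathbb F_2^S$. Let $w_S(f)$ be the number of distinct nonzero $S$-patterns.

As in [1], arcs join consecutive layers and only feasible solutions are represented. If $S$ consists of the last $j$ variables of an ordering, then layer $n-j+1$ of the reduced BDD has exactly $w_S(f)$ nodes. Counting cubes and functions gives

$$w_S(f)\le U_j:=\min\{2^{n-j},\,2^{2^j}-1\}.$$

**Lemma 1** *Let $S\subseteq T$. Then $w_T(f)\ge w_S(f)/2^{|T\setminus S|}$. If every function on $\mathbb F_2^T$ is a pattern, then so is every function on $\mathbb F_2^S$.*

*Proof* The $S$-patterns are the restrictions of the $T$-patterns, and each $T$-pattern has at most $2^{|T\setminus S|}$ restrictions. □

### 2.2 Probabilistic tools

We use three published results.

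*Local lemma* (see [8]). Suppose that each of finitely many events is determined by a set of independent random variables. Suppose also that, for each event, the events sharing a variable with it, itself included, have total probability at most $1/4$. Then with positive probability none occurs.

*Bounded differences* [7]. Let $Z$ be a function of $t$ independent random variables, each of which can change $Z$ by at most $\Delta$. Then $\Pr[Z\le \mathbb EZ-\theta]\le\exp(-2\theta^2/(t\Delta^2))$.

*The Frankl–Rödl–Pippenger theorem, in Kahn's form* [5]. For every $u$ and $\delta>0$ there is $\alpha>0$ with the following property. Give nonnegative weights to the edges of a $u$-uniform hypergraph, with total at most 1 at each vertex and at most $\alpha$ at each pair of vertices. Then some matching has size at least $1-\delta$ times the total weight.

## 3 Size of exact BDDs under an optimal ordering

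For one fixed ordering, all the bounds $U_j$ can be attained together [2]; see also [4]. Our results concern all orderings at once.

### 3.1 Asymptotic bounds

**Theorem 1** *For every $\varepsilon>0$ and every sufficiently large $n$, there is $f:\mathbb F_2^n\to\mathbb F_2$ with $w_S(f)\ge(1-\varepsilon)U_{|S|}$ for all $S$.*

The proof occupies Sections 4–6.

**Corollary 1** *Let $d$ be the least integer with $2^d+d\ge n$. The maximum, over all feasible sets, of the width under an optimal ordering is $(1-o(1))2^{n-d}$. The corresponding maximum size is $(1-o(1))\sum_jU_j$.*

*Proof* Since $2^{d-1}\le n-d\le 2^d$, we have $\max_jU_j=U_d\in\{2^{n-d}-1,\,2^{n-d}\}$. Apply Theorem 1. □

As $2^{\kappa(n)}=(2+o(1))2^n/n$, the bound of [1] can be divided by $(2+o(1))2^d/n$, a factor that oscillates between 2 and 4. No further improvement is possible, even with the best ordering.

### 3.2 Exact bounds

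**Theorem 2** *If $d$ is sufficiently large and $2^{d-1}+3d^2\le n\le 2^d-3d^2$, there is $f:\mathbb F_2^n\to\mathbb F_2$ with $w_S(f)=U_{|S|}$ for all $S$.*

Only $O(\log^3X)$ integers $n\le X$ are excluded.

*Proof* Put $m=2^d$. For each $(d-1)$-set $T$ and each function on $\mathbb F_2^T$, we *plant* that function as the pattern of one $T$-cube. This uses $p\le2^{m/2+d^2}$ points. At most $p(n+1)^d\le2^{m/2+2d^2}$ points lie within Hamming distance $d$ of them, which is fewer than the $2^{n-d+1}$ available $T$-cubes. We can therefore choose the planted cubes greedily at pairwise distance greater than $d$. Each $d$-dimensional cube then meets at most one of them. Give all other points independent uniform values.

For $|S|=d$, the bad events are that an $S$-cube has the zero pattern and that two $S$-cubes have the same pattern. The first has probability at most $2^{-m/2}$. The second has probability $2^{-m}$ if either cube has no planted point.

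Suppose both cubes have planted points. The positions $v$ planted in both form a subcube, possibly empty, of size at most $m/2$. If its size is $m/2$, it corresponds to two planted cubes with the same $T$. These carry different functions, so the event is impossible. Otherwise its size is at most $m/4$, and the probability is at most $2^{-3m/4}$.

The events involving a given point thus have total probability at most

$$n^d\left(2^{-m/2}+2^{n-m}+p\,2^{-3m/4}\right)=O(2^{-2d^2}).$$

Each event involves at most $2m$ points, so the local lemma applies. We obtain $w_S(f)=2^{n-d}$ for all $d$-sets, and all patterns occur for all $(d-1)$-sets. Lemma 1 gives the remaining layers. □

## 4 Shifts and leading forms

### 4.1 Recovering an unknown shift

We will need linear encodings that can be read after an unknown translation of their coordinates. For a finite abelian group $G$, a *completion* of a vector in $\mathbb F_2^{G\setminus\{0\}}$ is either of its two extensions to $G$.

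**Lemma 2** *Fix $\delta>0$ and a finite field $K_0$ of characteristic 2. For every sufficiently large finite abelian group $G$ there is a set $\mathcal T$ of $\mathbb F_2$-linear maps $K_0\to\mathbb F_2^{G\setminus\{0\}}$ with two properties.*

1. *If $u$ is a completion of $\tau(c)$, with $\tau\in\mathcal T$ and $c\ne0$, and $a\in G$, then the translate $u(\cdot+a)$ determines $\tau$, $c$ and $a$.*
2. $(1-\delta)2^{|G|-1}\le|\mathcal T|\,(|K_0|-1)\,|G|\le2^{|G|-1}$.

*Proof* Call $u\in\mathbb F_2^G$ *rigid* if it differs from $u(\cdot+a)$ in more than two places for every $a\neq0$. For uniform $u$, this difference is uniform in a subspace of dimension at least $|G|/2$. Hence $u$ is rigid with probability $1-O(|G|^32^{-|G|/2})$.

Form a hypergraph whose vertices are the translation orbits of rigid vectors. Choose a linear map $\tau$ uniformly. The vectors $\tau(c)$, $c\neq0$, are uniform and pairwise independent, and the two completions of a vector have different weights. So with probability $1-o(1)$ the $2(|K_0|-1)$ completions lie in distinct rigid orbits. In that case we declare this set of orbits an edge. Give each edge its probability divided by

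$$p=(|K_0|-1)\,|G|\,2^{1-|G|}.$$

The total weight is $(1-o(1))/p$, and the weight at each vertex is at most 1.

Consider distinct orbits $O,O'$. They arise from different values of $c$ with probability at most $p^2$. To arise from the same $c$, some $u\in O$ must move to $O'$ when coordinate 0 is flipped. There is at most one such $u$. Indeed, if $u(\cdot+a)$ were another, then flipping $u$ at $0$ and flipping $u$ at $a$ would give two members of $O'$ at distance two, contrary to rigidity. The weight at the pair is therefore at most $p+1/|G|=o(1)$.

The Frankl–Rödl–Pippenger theorem gives a matching of size at least $(1-\delta)/p$. Take one $\tau$ for each of its edges. All translates of all completions are then distinct, which proves property 1 and the upper bound in property 2. □

### 4.2 Leading forms

Let $V\subseteq\mathbb F_2^S$ be a subspace of dimension $e$. Let $\Lambda^j$ be the space of polynomial functions of degree at most $j$ on $V$, modulo those of smaller degree. Then $\bigoplus_j\Lambda^j$ is the exterior algebra of $V^*$. In particular, $\dim\Lambda^j=\binom ej$, linear forms square to zero, and multiplication $\Lambda^j\times\Lambda^{e-j}\to\Lambda^e=\mathbb F_2$ is a perfect pairing.

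A function $\Psi$ of degree at most $j$ on $\mathbb F_2^S$, restricted to a coset of $V$, has a *leading form* $[\Psi]_j\in\Lambda^j$. Translation changes only terms of lower degree, so **the leading form is the same on every coset**. The sum of a function over a coset is its coefficient of degree $e$. Functions with values in an extension field $M$ have leading forms in $\Lambda^j\otimes M$. Degrees always refer to the input bits.

Write $|v|$ for Hamming weight, and let $\sigma_a\in\Lambda^a$ be the leading form of $\binom{|v|}{a}\bmod2$. Let $r$ be a power of two. By Lucas' theorem, $\binom\omega a\bmod 2$ depends only on $\omega\bmod r$ when $a<r$, and $\binom\omega{r-1}$ is the indicator of $\omega\equiv-1$. Vandermonde's identity now gives two facts:

- For every $\omega_0$, the function $\binom{\omega_0+|v|}a$ has degree at most $a$ and leading form $\sigma_a$.
- The indicator of any residue class of $|v|$ modulo $r$ has degree at most $r-1$ and leading form $\sigma_{r-1}$.

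The next lemma is an elementary fact about inclusion matrices, whose general theory is in [11].

**Lemma 3** *Let $c$ map the $j$-subsets of a set $\Omega$ to an $\mathbb F_2$-vector space. Let $I\subseteq[j,|\Omega|-j]$ be an interval of integers such that $\sum_{T\subseteq W}c(T)=0$ whenever $|W|\in I$. If $|I|\ge j$, then $c$ is constant. If $|I|\ge j+1$, then $c=0$.*

*Proof* Use induction on $j$, the case $j=0$ being immediate. For distinct $p,q\in\Omega$, put $c'(T)=c(T\cup\{p\})+c(T\cup\{q\})$ on the $(j-1)$-subsets of $\Omega\setminus\{p,q\}$. Adding the equations for $W\cup\{p\}$ and $W\cup\{q\}$ shows that $c'$ satisfies the hypothesis with $I-1$. If $|I|\ge j$, then $c'=0$ for all $p,q$, so $c$ is constant.

The $j$-th finite difference of $w\mapsto\binom wj$ is 1. So any $j+1$ consecutive values include an odd one, which forces the constant to be zero. □

**Lemma 4** *Suppose $V\supseteq\mathbb F_2^{\Omega}$ for some $\Omega\subseteq S$ with $|\Omega|\ge3r$. Then $\sigma_{r-1}\ne0$, and for $1\le i<r$ the space $\sum_{a=r-i}^{r-1}\sigma_a\Lambda^{e-i-a}$ has codimension at most one in $\Lambda^{e-i}$.*

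*Proof* Restricting to $\mathbb F_2^\Omega$ shows that $\sigma_{r-1}\neq0$. By the perfect pairing, it remains to show that at most one nonzero $c\in\Lambda^i$ satisfies $\sigma_ac=0$ for all $r-i\le a<r$.

Write $V=\mathbb F_2^\Omega\oplus V'$, where $V'$ vanishes on $\Omega$. Expand $c=\sum_{T\subseteq\Omega}c(T)\prod_{p\in T}v_p$, where the $c(T)$ are forms on $V'$. Let $j\le i$ be the largest size of a set with $c(T)\ne0$. The terms of $\sigma_ac$ of degree $j+a$ in the variables of $\Omega$ give

$$\sum_{T\subseteq W,\ |T|=j}c(T)=0\qquad(W\subseteq\Omega,\ |W|=j+a).$$

These are $i$ consecutive sizes in $[j,|\Omega|-j]$. Lemma 3 excludes $j<i$, and for $j=i$ it gives $c(T)=1$ for every $i$-set $T$. The difference of two distinct nonzero solutions would be a nonzero solution with $j<i$, which is impossible. □

## 5 Distinct patterns for most sets of variables

Let $m=2^d$, let $R=2^\rho$ be the power of two in $[d^3,2d^3)$, and put $N=m+d-\rho$. A function of $N$ variables has $2^m/R$ cubes for each $d$-set. We construct $R$ such functions, whose patterns are mostly distinct and lie in disjoint classes.

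**Proposition 1** *For every $\delta>0$ and all sufficiently large $d$, there are functions $f_1,\dots,f_R$ of $N$ variables and pairwise disjoint classes $\mathcal C_1,\dots,\mathcal C_R$ of functions of $d$ variables with the following properties. Each class is closed under permuting variables. For each $l$ and a uniformly random $d$-set $S$, the expected number of distinct $S$-patterns of $f_l$ in $\mathcal C_l$ is at least $(1-\delta)2^{N-d}$.*

We show that patterns are distinct by recovering the base of a cube from its pattern. A linear hash cuts the cube into $k$ parallel cosets. Since leading forms do not depend on the coset, the $k$ pieces behave like one polynomial over a field of order $2^k$. Random square matrices over that field are almost always invertible, unlike those over $\mathbb F_2$. The coefficients are read in order of decreasing degree, as in Reed's decoding algorithm [9]. The index $l$ is stored in sums over weight classes, which do not depend on the hash.

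### 5.1 Construction

**Parameters.** Let $k=2^s\in[\sqrt d,2\sqrt d)$ and $r\in[4\log d,8\log d)$ be powers of two. Put

$$H=\mathbb F_2^s,\qquad e=d-s,\qquad b=e-r+1.$$

Let $\mu_j=\binom ej$ for $0\le j\le e-r$, and $\mu_j=\binom ej-1$ for $e-r<j<e$. Then

$$m=kr+k\sum_{j<e}\mu_j.\tag{1}$$

**Fields.** Fix a field $K_0$ of characteristic 2 and order at least $8/\delta$, independent of $d$. Fix $A\subseteq H\setminus\{0\}$ of size $k/2$. Identify, $\mathbb F_2$-linearly, $\mathbb F_2^H$ with a field $K$, each of $\mathbb F_2^A$ and $\mathbb F_2^{H\setminus A}$ with a field $K_1$, and $\mathbb F_2^{k+1}$ with a field $K'$.

On binary $H\times\mathbb Z_r$ matrices, consider three groups of linear functionals:

- the sums of the columns other than column 0;
- the entries of column 0 outside row 0;
- the sums of the rows in $A$.

They are independent, as one sees by examining row 0 and then column 1. Completing them to a basis gives coordinates

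$$\mathbb F_2^{H\times\mathbb Z_r}\cong\mathbb F_2^{\mathbb Z_r\setminus\{0\}}\oplus\mathbb F_2^{H\setminus\{0\}}\oplus K_1\oplus K_2,\tag{2}$$

where the remaining $kr-r-3k/2+2$ coordinates are identified with a field $K_2$.

Apply Lemma 2, with error $\delta/8$, to $\mathbb Z_r$ and to $H$, obtaining $\mathcal T_1$ and $\mathcal T_2$. Since $|\mathcal T_1|=\Omega(d^4/\log d)$, we can discard a fraction $o(1)$ of $\mathcal T_1$ and divide the rest into equal parts $\mathcal T_{1,1},\dots,\mathcal T_{1,R}$.

**Classes.** A function $\psi$ of $d$ variables belongs to $\mathcal C_l$ if the vector

$$\Big(\sum_{|v|\equiv w\ (\mathrm{mod}\ r)}\psi(v)\Big)_{w\in\mathbb Z_r}\tag{3}$$

is a translate of a completion of $\tau(c)$ for some $\tau\in\mathcal T_{1,l}$ and $c\ne0$. These classes are closed under permuting variables, and they are disjoint by Lemma 2.

**Variables.** Put $\lambda=k\sum_{j=4}^{e-r-1}\mu_j$ and $z=m-\lambda-dk$. There are $N_0=\lambda+d(k+1)$ *ordinary* variables, denoted by $x$, and $z-\rho$ *control* variables. The total is $N$. By (1), $z=2^{O(\log^2d)}$.

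Divide the ordinary variables into $D$ *blocks* of size $k+1$, leaving at most $k$ over. Regard the value $x_B$ of a block as an element of $K'$. Let $C$ be a uniformly random $d$-dimensional $K'$-subspace of $(K')^D$, extended by zero on the leftover variables. Choose a linear surjection $Y:\mathbb F_2^{N_0}\to\mathbb F_2^\lambda$ with kernel $C$.

Define $q:\mathbb F_2^{k+1}\to K$ by letting $q(\xi)$ be the first $k$ bits of $\xi$ if $|\xi|$ is odd, and zero otherwise.

**Control words.** The control variables of $f_l$ encode a *control word*. It consists of

$$\tau_1\in\mathcal T_{1,l},\quad\tau_2\in\mathcal T_2,\quad c_1,c_2\in K_0\setminus\{0\},\quad c_3\in K_1\setminus\{0\},\quad c_4\in K_2,$$

offsets $\omega^*\in\mathbb Z_r$, $\eta^*\in H$, $g^*\in K_1^b$, and the *control coefficients* specified below.

Choose uniformly random $\mathbb F_2$-linear maps $h:\mathbb F_2^{N_0}\to H$ and $\Gamma:\mathbb F_2^{N_0}\to K_1^b$. The *address* of an input is

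$$\omega=\omega^*+|x|\bmod r,\qquad\eta=\eta^*+h(x),\qquad g=g^*+\Gamma(x).$$

**The function.** The value of $f_l$ is coordinate $\eta$ of a vector $F=F_e+F_{e-1}+\dots+F_0\in\mathbb F_2^H$, defined as follows. All random choices are independent and are made once, for all inputs.

Let $P$ and $P'$ be uniformly random polynomials of degree at most $b$ in the bits of $g$, with coefficients in $K_0$ and $K_2$ respectively. In the coordinates (2), define the matrix

$$\Phi(g)=\big(\tau_1(c_1P(g)),\ \tau_2(c_2P(g)),\ c_3\,g_1g_2\cdots g_b,\ c_4P'(g)\big).$$

Its entries have degree at most $b$. Let $F_e$ be column $\omega$ of $\Phi(g)$.

For $j<e$, let $\mathcal P_j$ be the span of the functions $\binom\omega aQ(g)$ with $0\le a<r$ and $\deg Q\le\min\{j-a,\,e-r\}$. A *$j$-sum of length $t$ over a field $M$* is an expression $\sum_{p=1}^ty_pP_p(\omega,g)$. Its *generators* $P_p$ are chosen uniformly from $\mathcal P_j\otimes M$, and its *coefficients* $y_p\in M$ are supplied by the input.

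- On the coordinates in $A$, $F_{e-1}$ is an $(e-1)$-sum of length $e-1-b$ over $K_1$. On $H\setminus A$, it is an $(e-1)$-sum of length $e-1$ over $K_1$.
- For $j\le e-2$ and $j\ne3$, $F_j$ is a $j$-sum of length $\mu_j$ over $K$.
- $F_3$ is a $3$-sum of length $\mu_3-d$ over $K$, plus $\sum_Bq(x_B)P_B(\omega,g)$. Here $B$ ranges over the blocks and each $P_B$ is uniform in $\mathcal P_2\otimes K$.

For $4\le j\le e-r-1$, the coefficients are the consecutive $k$-bit pieces of $Y(x)$. All other coefficients are control coefficients.

We now count control words, over all $l$ together. By Lemma 2 and (2), the number of choices of $(\tau_1,\tau_2,c_1,\dots,c_4,\omega^*,\eta^*)$ lies between $(1-\delta/4-o(1))2^{kr}$ and $2^{kr}$. The offset $g^*$ and the coefficients of $F_{e-1}$ take $k(e-1)=k\mu_{e-1}$ bits. By (1), the number of control words for each $l$ therefore lies between

$$(1-\delta/2)\,2^{z-\rho}\quad\text{and}\quad2^{z-\rho}.\tag{4}$$

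Encode them injectively in the control variables, and set $f_l=0$ on unused encodings.

### 5.2 Good sets

For a set $S$ of $d$ ordinary variables, let $V=\{v\in\mathbb F_2^S:h(v)=0\}$. On an $S$-cube the address is

$$(\omega_0+|v|,\ \eta_0+h(v),\ g_0+\Gamma v),$$

where $(\omega_0,\eta_0,g_0)$ is the address of the base. By Section 4.2, each member of $\mathcal P_j$ has degree at most $j$ in $v$, and its leading form does not depend on the base.

Call $S$ *good* if the following four conditions hold.

**(G1)** $S$ consists of ordinary variables from $d$ different blocks $B(i)$, $i\in S$, and $C$ projects injectively onto these blocks.

**(G2)** Every element of $H$ is the image under $h$ of at least $3r$ unit vectors of $\mathbb F_2^S$, and $\Gamma$ is injective on $V$.

Under (G2), $\dim V=e$ and no coordinate $v_i$ vanishes identically on $V$. The variables hashed to zero form a set $\Omega$ as in Lemma 4. Every polynomial on $V$ is obtained by composing $\Gamma$ with a polynomial of the same degree. Lemma 4 thus shows that the leading forms of $\mathcal P_j$ form a space of dimension at least $\mu_j$, for each $j<e$.

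For $Q(g)$ of degree at most $b$, put $\pi(Q)=\sigma_{r-1}[Q\circ\Gamma]_b$. This is a nonzero linear functional, which we extend to field-valued polynomials. Let $\gamma_1,\dots,\gamma_b\in\Lambda^1\otimes K_1$ be the components of $\Gamma$, and put $\beta_i=\sigma_{r-1}\prod_{i'\ne i}\gamma_{i'}$.

**(G3)** The elements $\pi(P)$, $\pi(P')$ and $\pi(g_1\cdots g_b)$ are nonzero.

**(G4)** In each $j$-sum, the leading forms of the generators are linearly independent over its field. For the sum on $A$, they remain so after adjoining $\beta_1,\dots,\beta_b$. For the $3$-sum, they remain so after adjoining the forms $v_i[P_{B(i)}]_2$, $i\in S$.

**Claim 1** *Over the random choices and a uniform $d$-subset $S$ of the $N$ variables, $S$ is good with probability at least $1-1/|K_0|-o(1)$.*

*Proof* We use the following observation. Extend an independent family to $t$ vectors over a field $M$, choosing each new vector uniformly from a subspace of dimension at least $t$. Independence then fails with probability at most $\sum_{i\le t}|M|^{i-1-t}\le1/(|M|-1)$.

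The set $S$ contains a control or leftover variable, or meets a block twice, with probability $O((dz+d^2k)/N)=o(1)$. Applying the observation to $d$ columns of a random generator matrix of $C$ gives (G1) with probability $1-o(1)$.

Each value of $h$ has expected multiplicity $d/k>\sqrt d/2$, and $\Gamma$ fails to be injective on $V$ with probability at most $2^{d-bk/2}$. With Chernoff's bound, this gives (G2) with probability $1-o(1)$.

Given (G2), $\pi(P)$ and $\pi(P')$ are uniform in $K_0$ and $K_2$. For fixed $h$ as in (G2), the expression $\pi(g_1\cdots g_b)=\sigma_{r-1}\gamma_1\cdots\gamma_b$ is a nonzero multilinear function of the independent uniform forms $\gamma_i$. It vanishes with probability at most $b/|K_1|=o(1)$. So (G3) fails with probability at most $1/|K_0|+o(1)$.

Under (G3) the $\beta_i$ are independent, because $\gamma_{i'}\beta_i$ is nonzero exactly when $i'=i$. The $d$ forms $v_i[P_{B(i)}]_2$ are independently uniform in subspaces of dimension $\binom{e-1}2\ge d$. Each full family in (G4) has $\mu_j$ members, and its generators have leading forms uniform in a space of dimension at least $\mu_j$. By the observation, (G4) fails with probability $O(d\,2^{-k/2})=o(1)$. □

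Fix the random choices so that at least a fraction $1-\delta/2$ of the $d$-sets are good.

### 5.3 Decoding

**Claim 2** *Let $S$ be good. The pattern of an $S$-cube of $f_l$ with a valid control word lies in $\mathcal C_l$ and determines the cube.*

*Proof* Let $x$ be the ordinary part of the base. The control word is constant on the cube. On the coset $V_\eta=\{v:\eta_0+h(v)=\eta\}$ of $V$, the pattern equals coordinate $\eta$ of $F(x+v)$. By (G1), the function $q$ is constant on blocks that miss $S$. On block $B(i)$ it equals $q(x_{B(i)})+v_iu_i$ for some $u_i\in K$.

Let $t_{\eta,\omega}$ be the sum of the pattern over those $v\in V_\eta$ with $\omega_0+|v|\equiv\omega$. On this set, each $F_j$ with $j<e$ agrees with a polynomial in $v$ of degree at most $e-r$. After multiplication by the indicator of the weight class, its degree is still less than $e$, so it contributes zero. The contribution of $F_e$ is $\pi(\Phi_{\eta,\omega})$. Hence, in the coordinates (2),

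$$t=\big(\tau_1(c_1\pi(P)),\ \tau_2(c_2\pi(P)),\ c_3\pi(g_1\cdots g_b),\ c_4\pi(P')\big).\tag{5}$$

*Step 1: the shifts.* The vector (3) is the vector of column sums of $t$, translated by $\omega_0$. By (5) and (G3), the pattern lies in $\mathcal C_l$, and Lemma 2 yields $\tau_1$, $c_1$ and $\omega_0$.

Knowing $\omega_0$, we compute column 0 of $t$, translated by $\eta_0$. Lemma 2 yields $\tau_2$, $c_2$ and $\eta_0$. The cosets $V_\eta$ and the whole matrix $t$ are now known, so (5) gives $c_3$ and $c_4$. Thus the polynomial $\Phi$ is known.

From here on we subtract known functions from $F$. Whenever the remainder has degree at most $j$, we can read its whole leading form: coordinate $\eta$ is read on $V_\eta$, and leading forms do not depend on the coset.

*Step 2: the rest of the address.* Subtract column $\omega_0+|v|$ of $\Phi(\Gamma v)$. The difference $\Phi(g_0+\Gamma v)-\Phi(\Gamma v)$ has degree at most $b-1$, and the $F_j$ with $j\le e-2$ have degree at most $e-2$. So the remainder has degree at most $e-1$.

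All weight-class indicators have the same leading form $\sigma_{r-1}$. Therefore only the row sums of this difference affect the leading form of the remainder. On $A$, the row sums of $\Phi$ are $c_3g_1\cdots g_b$, so the leading form there is

$$c_3\sum_{i=1}^b(g_0)_i\,\beta_i+\sum_py_p[P_p]_{e-1}.$$

By (G4), it determines $g_0$ and the coefficients on $A$. The address is now known throughout the cube, so we can remove $F_e$ completely. Then (G4) gives the coefficients on $H\setminus A$, and we remove $F_{e-1}$.

*Step 3: the vector $Y(x)$.* We have $Y(x+v)=Y(x)+Y(v)$, and the contribution of $Y(v)$ to $F$ is known. After subtracting it, every $F_j$ has degree at most $j$. For $j=e-2,\dots,4$ in turn, read the leading form of degree $j$, obtain the coefficients from (G4), and remove $F_j$. In particular this recovers $Y(x)$.

*Step 4: the blocks that meet $S$.* The leading form of degree 3 is now

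$$\sum_py_p[P_p]_3+\sum_{i\in S}u_i\,v_i[P_{B(i)}]_2,$$

so (G4) gives the $y_p$ and the $u_i$. Of the two values that block $B(i)$ takes on the cube, exactly one has odd weight, and $u_i$ is its first $k$ bits. This determines that value. Since $x_i=0$, it also determines $x_{B(i)}$.

The vector $Y(x)$ determines $x$ modulo $C$. By (G1), these $d$ blocks then determine $x$.

*Step 5: the remaining data.* Remove $F_3$, which is now known, and recover the coefficients of $F_2,F_1,F_0$ as in Step 3. Finally, $x$ and the base address give $\omega^*$, $\eta^*$ and $g^*$. □

*Proof of Proposition 1* By Claim 2 and (4), each good set has at least $(1-\delta/2)2^{z-\rho}2^{N_0-d}=(1-\delta/2)2^{N-d}$ distinct patterns in $\mathcal C_l$. At least a fraction $1-\delta/2$ of the sets are good. □

## 6 From most sets to every ordering

Given $n$, choose $d$ to minimize $|c|$, where $c=n-m-d$ and $m=2^d$. For large $n$ we have $3m/4\le n\le2m$. Two layers need attention.

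**Lemma 5** *For every $0<\delta<1/5$ and all sufficiently large $n$, some $f:\mathbb F_2^n\to\mathbb F_2$ has*

1. *at least $(1-5\delta)\min\{2^{n-d},2^m\}$ distinct $S$-patterns, for every $d$-set $S$;*
2. *at least $(1-5\delta)2^{n-d-1}$ distinct $T$-patterns that depend on $x_i$, for every $(d+1)$-set $T$ and every $i\in T$.*

*Proof* There are $2^{O(d^2)}$ requirements. We distinguish two cases.

**Case 1: $|c|>\log(1/\delta)$.** Here a uniformly random $f$ suffices, as in [3, 10]. If $c<0$, an $S$-cube shares its pattern with another with probability at most $2^c\le\delta$. If $c>0$, consider only $\lceil2^m/\delta\rceil$ of the $S$-cubes. They miss a given function with probability at most $\exp(-1/\delta)\le\delta$. A $T$-cube shares its pattern, or has a pattern independent of $x_i$, with probability at most $2^{n-d-1-2m}+2^{-m}=o(1)$.

Each cube changes the relevant count by at most one. By bounded differences, each requirement fails with probability at most $\exp(-\delta^32^{m/2})$, and a union bound applies.

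**Case 2: $|c|\le\log(1/\delta)$.** We combine randomly permuted copies of the functions in Proposition 1, using a selector that is constant on almost every small cube.

Put $\rho'=\rho+c$ and $R'=2^{\rho'}=\Theta(d^3)$, so that $n=N+\rho'$. For each $a\in\mathbb F_2^{\rho'}$, reserve a set $Z_a$ made of $\rho'$ groups of $2d^6+1$ variables, with all groups disjoint. Let $\mathrm{maj}_a(x)\in\mathbb F_2^{\rho'}$ list the majorities of these groups, and define

$$X_a=\Big\{x:\sum_{a'}\mathrm{maj}_{a'}(x)=a\Big\}.$$

Each value of $\mathrm{maj}_a$ is taken by exactly $2^{|Z_a|-\rho'}$ assignments to $Z_a$. On $X_a$, that value is determined by the variables outside $Z_a$. Keeping those variables, and replacing $x_{Z_a}$ by its index among the assignments with the same majorities, thus defines a bijection $\theta_a:X_a\to\mathbb F_2^N$.

Choose a map $a\mapsto l(a)\in\{1,\dots,R\}$ that takes $\min\{R,R'\}$ distinct values. Let $G_a$ be $f_{l(a)}$ with its variables permuted uniformly at random, independently for each $a$. Set $f=G_a\circ\theta_a$ on $X_a$.

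Let $|S|\in\{d,d+1\}$, and call $a$ *available* if $Z_a\cap S=\emptyset$. At most $d+1$ indices are unavailable. A majority is nonconstant on a random $S$-cube with probability $O(d/d^3)$, and $S$ meets at most $d+1$ groups. Hence a fraction $1-O(1/d)$ of the $S$-cubes lie inside some $X_a$ with $a$ available.

The maps $\theta_a$ send these cubes injectively to $S$-cubes of the $G_a$ and preserve their patterns. The available $G_a$ have at most $R'2^{N-|S|}=2^{n-|S|}$ cubes in total. So all but $o(2^{n-|S|})$ of their patterns occur in $f$.

It therefore suffices to count patterns among the available $G_a$. Changing one permutation changes such a count by at most $2^{n-|S|}/R'$. The count falls more than $d^{-1/4}2^{n-|S|}$ below its mean with probability at most $\exp(-2R'/\sqrt d)=\exp(-\Omega(d^{5/2}))$. This permits a union bound over all requirements. Since $c$ is bounded, all these error terms are negligible, and it remains to estimate the means.

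For requirement 1, the classes $\mathcal C_l$ are disjoint and closed under permutations. The mean is thus at least

$$(\min\{R,R'\}-d)(1-\delta)2^{N-d}=(1-\delta-o(1))\min\{2^m,2^{n-d}\}.$$

For requirement 2, put $S=T\setminus\{i\}$ and consider the indices available for $T$. Call an $S$-cube of $G_a$ *unique* if no other $S$-cube of $G_a$ has its pattern. By Proposition 1, the expected fraction of unique cubes is at least $1-2\delta$. Call a $T$-cube *useful* if both of its $S$-cubes are unique. The expected fraction of useful cubes is at least $1-4\delta$. Their patterns depend on $x_i$, and they are distinct within one $G_a$.

Fix $G_a$, one of its useful cubes, and $a'\ne a$. Condition on which variables of $f_{l(a')}$ are assigned to the members of $S$. Each of the two halves of the given pattern occurs on at most one unique $S$-cube of $G_{a'}$. Those two cubes form a $T$-cube for at most one of the $N-d$ choices of the variable assigned to $i$. So the pattern recurs on a useful cube of some other $G_{a'}$ with probability at most $R'/(N-d)=o(1)$. The mean is therefore at least $(1-4\delta-o(1))2^{n-d-1}$. □

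*Proof of Theorem 1* Assume $\varepsilon<1$ and take $f$ from Lemma 5 with $\delta=\varepsilon/6$. For every $(d-1)$-set and every function of its variables, overwrite one cube with that function. This involves $2^{m/2+O(d^2)}$ points. Since $n\ge3m/4$, the cubes can be chosen greedily to be disjoint.

Each changed point lowers a count in Lemma 5 by at most one, so the total loss is a fraction $o(1)$. Discarding the zero pattern costs at most one more. The required bound follows for $|S|\in\{d,d+1\}$, and all patterns occur for $|S|=d-1$. Lemma 1 gives the other sizes. □

The result also holds for the ordered BDDs of [3, 6, 10] in which redundant tests are deleted.

**Corollary 2** *For reduced ordered BDDs with redundant tests deleted, the worst-case size under an optimal ordering is $1-o(1)$ times the worst-case size under a fixed ordering, as $n\to\infty$ through all integers.*

*Proof* Let $S$ consist of $x_i$ and the variables after it, and put $j=|S|$. The nodes labelled $x_i$ correspond to the $S$-patterns that depend on $x_i$. There are at most $\min\{2^{n-j},2^{2^j}-2^{2^{j-1}}\}$ of them.

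The function just constructed attains this bound for $j<d$. For $j=d$, at most $2^{m/2}$ of its patterns are independent of $x_i$, which is negligible. For $j>d$, use requirement 2 of Lemma 5 and the counting in Lemma 1, since a pattern depends on $x_i$ whenever one of its restrictions does. □

## 7 Conclusions

The elementary layer bounds behind the width estimate of Bergman and Cire cannot be improved by any constant factor through variable ordering. This holds even at the values of $n$ where random functions leave a gap. For almost all $n$, the layer bounds cannot be improved by a single node.

Two questions remain. We do not know whether exact equality under every ordering is possible for the large $n$ excluded from Theorem 2, in particular for $n=2^d+d$. It would also be useful to know how close to these bounds one can come with constraints that have short descriptions.
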